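# The optimal mixed H₂/H∞ controller: spectral curve, active bands and a formula for generic plants

Claude

*Autonomous unpublished manuscript*

***Abstract*— Mixed H₂/H∞ output feedback synthesis is considered with the true H₂ cost, two independent multivariable channels, and no restriction on controller order or structure. For regular plants and strictly feasible levels, a two-variable characteristic polynomial formed from the optimum and its multiplier is shown to be rational in the frequency. It follows that the H∞ constraint is active on at most as many bands as the plant has states. This bound is sharp. Under a further nondegeneracy condition, satisfied for generic feedthrough matrices, the optimality conditions yield a linear boundary value problem in the Abel coordinates of the associated curve. This gives the optimum by quadratures and Jacobi inversion, up to finitely many constants whose number is bounded in terms of the plant dimensions.**

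***Index Terms*— Mixed H₂/H∞ synthesis, active frequencies, spectral curve, Abelian integrals.**

## I. Introduction

The H₂ and H∞ problems are each solved by two Riccati equations [1]. The mixed problem, in which the H₂ norm of one channel is minimized under an H∞ bound on another, has no comparable description of its solution. Megretski [2] showed that the optimum is in general irrational.

Most approaches therefore modify or approximate the problem. Riccati and LMI methods minimize an upper bound of the cost [3], [4], [5], as does the recent landscape analysis [6]. Expansions of the Youla parameter reach the true optimum only in the limit [7], [8]. Apkarian, Noll and Rondepierre [9] keep the true cost, fix the order, and compute critical points by a nonsmooth method. Their algorithm is built on the set of active frequencies, which for a rational controller is finite or the whole axis. This raises two questions. What does the active set become at the true optimum? Can the optimum be reconstructed from what happens on that set?

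The closest answer is due to Malik, Kargin, Hajar and Hassibi [10]. They treat discrete-time full-information control with coinciding H₂ and H∞ channels, and obtain a finite-dimensional parametrization when the disturbance is scalar. Related scalar extremal problems are studied in [11].

We treat multivariable output feedback with two unrelated channels. For regular plants and strictly feasible levels we prove the following.

1. The optimum has a spectral curve whose coefficients are rational functions of degree at most $4n_x$, where $n_x$ is the plant order (Theorem 1).
2. The constraint is active on at most $n_x$ bands of nonnegative frequencies, and the optimal response is piecewise analytic (Theorem 2).
3. For generic feedthrough matrices, the optimum is given by Abelian and Cauchy integrals involving finitely many constants (Theorem 3). As in the Schwarz–Christoffel formula, the constants themselves are not in closed form.

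For scalar extremal problems it is classical that the product of the primal and dual solutions is rational by reflection [12, Ch. 8]. In our setting the corresponding matrix product is not Hermitian. The key new fact is identity (7), which shows that a whole two-parameter family of determinants is nevertheless real. These determinants are known in the theory of integrable systems [13]. From that theory we borrow separation of variables [14], and from Manin [15] the use of Picard–Fuchs operators to remove periods.

Section II states the problem. Sections III, IV and V prove the three results in turn. Section VI discusses genericity and solves an example which shows that the band count is sharp.

## II. Problem settings

Let the real plant be

$$\begin{aligned}\dot x&=Ax+B_\infty w_\infty+B_2w_2+Bu,\\ z_\infty&=C_\infty x+D_\infty w_\infty+D_{\infty u}u,\\ z_2&=C_2x+D_{2u}u,\\ y&=Cx+D_{y\infty}w_\infty+D_{y2}w_2,\end{aligned}\tag{1}$$

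with $n_x$ states, $m$ controls and $p$ measurements. Let $T_2$ and $T_\infty$ be the closed-loop channels $w_2\to z_2$ and $w_\infty\to z_\infty$. We minimize $\|T_2\|_2$ subject to $\|T_\infty\|_\infty\le\gamma$ over stabilizing linear time-invariant controllers of any order. The following standard hypotheses hold throughout.

**(H₁)** $(A,B)$ is stabilizable and $(C,A)$ is detectable. For $i\in\{2,\infty\}$ and all real $\omega$, the matrices $D_{iu}$ and $\left[\begin{smallmatrix}A-j\omega&B\\ C_i&D_{iu}\end{smallmatrix}\right]$ have full column rank, while $D_{yi}$ and $\left[\begin{smallmatrix}A-j\omega&B_i\\ C&D_{yi}\end{smallmatrix}\right]$ have full row rank.

**(H₂)** Some strictly proper rational stabilizing controller achieves $\|T_\infty\|_\infty<\gamma$.

Center the Youla parametrization at the H₂-optimal controller [1, Chs. 12, 14]. After a constant scaling of the parameter $Q$,

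$$\|T_2\|_2^2=\text{const}+\|Q\|_2^2,\qquad T_\infty=T+UQV.$$

Here $\mathcal G=\left[\begin{smallmatrix}T&U\\ V&0\end{smallmatrix}\right]$ is stable of McMillan degree at most $2n_x$. On the imaginary axis, including $\infty$, $U$ is injective and $V$ is surjective. Stabilizing controllers of finite order and finite cost correspond to stable strictly proper rational $Q$. We therefore study

$$\text{minimize }\|Q\|_2^2\quad\text{subject to}\quad Q\in H_2^{m\times p},\quad\|T+UQV\|_\infty\le\gamma.\tag{2}$$

The feasible set is nonempty, closed and convex, so (2) has a unique solution. We allow complex coefficients; the solution is real by uniqueness.

We write $F^\sim(s)=F(-\bar s)^*$. A scalar added to a matrix stands for that multiple of the identity. "The axis" is the imaginary axis.

## III. Spectral curve of the optimum

### A. Reduced constraint and optimality conditions

*Lemma 1:* There is a proper rational matrix

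$$\Pi_0=\Pi_0^\sim=\begin{bmatrix}a&r\\ r^\sim&b\end{bmatrix}$$

of size $m+p$ and McMillan degree at most $4n_x$, without poles on the axis, with the following properties.

i. $\Pi_0(\infty)\succ0$, and $a,b\succeq\varepsilon I$ on the axis for some $\varepsilon>0$.

ii. The constraint in (2) holds at $\omega$ if and only if $\Pi_Q:=\Pi_0+\left[\begin{smallmatrix}0&Q\\ Q^*&0\end{smallmatrix}\right]\succeq0$ at $j\omega$. In that case $\dim\ker\Pi_Q$ is the number of singular values of $T_\infty(j\omega)$ equal to $\gamma$.

*Proof:* Put $\Gamma=\left[\begin{smallmatrix}\gamma&T\\ T^\sim&\gamma\end{smallmatrix}\right]$ and $E=\operatorname{diag}(U,V^\sim)$. The constraint reads

$$\Gamma+E\begin{bmatrix}0&Q\\ Q^*&0\end{bmatrix}E^*\succeq0,$$

and the nullity of this matrix counts the singular values equal to $\gamma$. By (H₂), $\Gamma(\infty)\succ0$, so we may define $\Pi_0=(E^\sim\Gamma^{-1}E)^{-1}$.

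Near any point of the extended axis, apply a congruence by a continuous invertible matrix $S$ with $SE=\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$. The lower right block then does not involve $Q$, so it is positive definite by (H₂). Its Schur complement equals $\Pi_Q$ wherever $\Gamma$ is invertible. By continuity $\Pi_0$ has no pole on the axis, and ii. follows. Applying this to a strictly feasible $Q$ gives i.

Finally, $-\Pi_0$ is a block of the inverse of $\left[\begin{smallmatrix}\Gamma&E\\ E^\sim&0\end{smallmatrix}\right]$. Up to permutations and an additive constant, the latter matrix is $\operatorname{diag}(\mathcal G,\mathcal G^\sim)$. This gives the degree bound. ■

In particular, feasible parameters are uniformly bounded. Let $d(s)$ be the pole polynomial of $\Pi_0$. It is real and even, has degree at most $4n_x$, and has no zero on the axis.

*Lemma 2:* Let $F$ be holomorphic in $\operatorname{Re}s>0$ with $|F(s)|\le C(|s|+1/\operatorname{Re}s)^K$. Suppose that $F$ continues analytically across the axis, with real values on it, except at finitely many points. Then $F$ is rational. Its poles lie at these points or at $\infty$ and have order at most $K$.

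*Proof:* Extend $F$ by reflection. Take a closed disc with center $j\omega$ and radius $\delta$ containing no exceptional point. On its boundary, $|1+(s-j\omega)^2/\delta^2|=2|\operatorname{Re}s|/\delta$. The maximum principle for $(1+(s-j\omega)^2/\delta^2)^KF$ gives $|F|\le C'(|\omega|+\delta+1/\delta)^K$ on the concentric disc of radius $\delta/2$. Thus $F$ has growth of order at most $K$ at each isolated singularity. ■

*Proposition 1:* Let $Q$ solve (2) and put $\Pi=\Pi_Q$.

i. $Q$ is an $H_2$-limit of feasible rational parameters.

ii. There are $N\in L_1\cap L_\infty$ and $\widehat Q\in H_2\cap H_\infty$ such that, almost everywhere on the axis,

$$\Pi\succeq0,\qquad N\succeq0,\qquad\Pi N=0,\qquad\widehat Q=Q^*-N_{21}.\tag{3}$$

iii. The derivative of $Q(j\omega)$ is square integrable. Hence $Q$ is continuous on the closed half-plane and has an integrable impulse response.

*Proof:* Let $\mathcal A$ be the space of stable strictly proper rational parameters, and $v$ the infimum of (2) over $\mathcal A$. By (H₂) and the multiplier theorem for convex programs with a Slater point [16, §8.3], there is a finite positive semidefinite matrix measure $\mathfrak n$ on $\mathbb R\cup\{\infty\}$ such that

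$$v=\inf_{Z\in\mathcal A}\Big\{\|Z\|_2^2-\int\operatorname{Tr}(\Pi_Z\,d\mathfrak n)\Big\}.$$

As $v$ is finite, the functional $Z\mapsto\int\operatorname{Tr}(Z\,d\mathfrak n_{21})$ is bounded in the $H_2$ norm. Let $Q_1\in H_2$ represent it. Completing the square gives

$$\|Z\|_2^2=v+\|Z-Q_1\|_2^2+\int\operatorname{Tr}(\Pi_Z\,d\mathfrak n),\qquad Z\in\mathcal A.\tag{4}$$

The finite measure $(1+j\omega)^{-1}(Q_1^*\,d\omega/2\pi-d\mathfrak n_{21})$ annihilates all stable proper rational functions. By the F. and M. Riesz theorem it has a density in $H_1$. So the singular part of $\mathfrak n$ on $\mathbb R$ is block diagonal.

Now let $Z$ run through a feasible minimizing sequence. The last two terms in (4) tend to zero. By Lemma 1.i, a nonzero singular part or an atom at $\infty$ would keep the integral away from zero. Therefore $d\mathfrak n=N\,d\omega/2\pi$ with $N\in L_1$. The sequence converges to $Q_1$, which is feasible, and Fatou's lemma gives $\Pi_{Q_1}N=0$. The function $\widehat Q=Q_1^*-N_{21}$ satisfies $\widehat Q/(1+s)\in H_1$.

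To bound $N$, put $X=r+Q_1$, $Y=r^\sim+\widehat Q$ and $\varphi=\operatorname{Tr}(XY-rr^\sim)$. Since $aN_{11}+XN_{21}=0$, on the axis we have

$$\varphi=\operatorname{Tr}(XX^*-rr^*)+\operatorname{Tr}(aN_{11}).$$

This is real and belongs to $L_1+L_2$. The function $d(s)\varphi(s)/(1+s)^K$ is in $H_1$ for large $K$. By Schwarz reflection in $H_1$ and Lemma 2, $d(s)\varphi(s)$ is a polynomial. Hence $\varphi$ is bounded on the axis, and so is $N_{11}$. Complementarity also gives $\operatorname{Tr}(bN_{22})=\operatorname{Tr}(aN_{11})$, so $N$ is bounded.

It follows that $\widehat Q\in H_2\cap H_\infty$, and that (4) extends by continuity to all $Z\in H_2$. Thus $Q_1=Q$, which proves i. and ii.

For iii., write $\delta F(\omega)=F(\omega+t)-F(\omega)$. By (3), $\operatorname{Tr}(\delta N\,\delta\Pi)\le0$. Also $\int\operatorname{Tr}(\delta\widehat Q\,\delta Q)\,d\omega=0$, because both factors are in $H_2$. Hence

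$$2\|\delta Q\|_2^2\le-\frac1{2\pi}\int\operatorname{Tr}(\delta N\,\delta\Pi_0)\,d\omega=O(t^2).$$

The last estimate follows by moving both differences onto $\Pi_0$ and using $N\in L_1$. So $Q'\in L_2$. The impulse response $q$ then satisfies $(1+t)q(t)\in L_2$, whence $q\in L_1$. ■

### B. Complementary matrices and rational invariants

We combine the primal and dual solutions into one matrix, meromorphic in $\operatorname{Re}s>0$:

$$M(s)=\begin{bmatrix}a&X\\ Y&b\end{bmatrix},\qquad X=r+Q,\qquad Y=r^\sim+\widehat Q.\tag{5}$$

Let $J=\operatorname{diag}(I_m,0)$, $J'=I-J$ and $\Lambda=\lambda J+\mu J'$. The *spectral curve* is the zero set in $\mathbb C^2$ of

$$\chi(\lambda,\mu)=\det(M-\Lambda).\tag{6}$$

Call a constant matrix $M=\left[\begin{smallmatrix}a&X\\ Y&b\end{smallmatrix}\right]$ *complementary* if $a,b\succ0$, $\Pi=\left[\begin{smallmatrix}a&X\\ X^*&b\end{smallmatrix}\right]\succeq0$, and $M=\Pi-J'NJ$ for some $N\succeq0$ with $\Pi N=0$. By (3), $M(j\omega)$ is complementary for almost every $\omega$. Put

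$$\Sigma=a-Xb^{-1}X^*,\qquad\Phi=a-Xb^{-1}Y,\qquad\Phi'=b-Ya^{-1}X.$$

The eigenvalues of $\Phi$ and $\Phi'$ are the roots of $\chi(\cdot,0)$ and $\chi(0,\cdot)$, respectively.

*Lemma 3:* Let $M$ be complementary. Write $N=ee^*$, where $e=\left[\begin{smallmatrix}e_1\\ e_2\end{smallmatrix}\right]$ has $k=\operatorname{rank}N$ columns.

i. The polynomial $\chi$ has real coefficients, and

$$(\mu+JN)(M-\Lambda)=(M^*-\Lambda)(\mu+NJ).\tag{7}$$

ii. The eigenvalues $\lambda_1\le\dots\le\lambda_m$ of $\Phi$ and $\mu_1\le\dots\le\mu_p$ of $\Phi'$ are real. Exactly $k$ of each are negative, namely the eigenvalues of $-e_2^*e_2$ and of $-e_1^*e_1$, respectively. The eigenvalues of $\Sigma$ are the numbers $\max(\lambda_i,0)$.

iii. Suppose $M$ is invertible. Let $\mathcal E_+$ be the positive spectral subspace of $\Phi$, and $\mathcal E_-$ the negative spectral subspace of $\Phi'$. Then $(x,y)\mapsto x+a^{-1}Xy$ maps $\mathcal E_+\times\mathcal E_-$ bijectively onto $\mathbb C^m$, and

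$$X^*=Y\ \text{ on }\mathcal E_+,\qquad X^*a^{-1}X=b\ \text{ on }\mathcal E_-,\tag{8}$$

$$Y^*=X-a^{-1}X(X^*-Y)Xb^{-1}.\tag{9}$$

*Proof:* Since $N\Pi=0$, the left side of (7) equals

$$\mu(\Pi-\Lambda-J'NJ-JNJ')-\lambda JNJ-JNJ'NJ.$$

This is Hermitian for real $\lambda,\mu$, which proves (7). Its determinant is $\mu^p\det(\mu+N_{11})\chi(\lambda,\mu)$, so $\chi$ is real.

The relation $\Pi e=0$ reads $e_1=-a^{-1}Xe_2$ and $e_2=-b^{-1}X^*e_1$. Thus $e_1$ and $e_2$ are injective and $\Sigma e_1=0$. Since $Y=X^*-e_2e_1^*$,

$$\Phi=\Sigma+Xb^{-1}e_2e_1^*,\qquad e_1^*\Phi=-(e_2^*e_2)e_1^*.$$

So $\Phi$ agrees with $\Sigma\succeq0$ on the invariant subspace $\ker e_1^*$, and acts as $-e_2^*e_2$ on the quotient. Likewise $\Phi'e_2=-e_2(e_1^*e_1)$, and modulo $\operatorname{ran}e_2$ the map $\Phi'$ agrees with $b-X^*a^{-1}X\succeq0$. This proves ii.

If $M$ is invertible, no eigenvalue vanishes, so $\mathcal E_+=\ker e_1^*$ and $\mathcal E_-=\operatorname{ran}e_2$. Bijectivity and (8) follow from the relations between $e_1$ and $e_2$. These also give $e_1e_2^*=a^{-1}X(e_2e_1^*)Xb^{-1}$, which is (9). ■

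*Theorem 1:* Assume (H₁), (H₂). Then $d(s)\chi(s;\lambda,\mu)$ is a polynomial in $(s,\lambda,\mu)$ of degree at most $4n_x$ in $s$. The coefficient of each monomial $\lambda^i\mu^l$ is real on the axis, and $\chi(\infty;\lambda,\mu)=\det(\Pi_0(\infty)-\Lambda)$.

*Proof:* Let $(A_+,B_+,C_+)$ be a minimal realization of the antistable part of $\Pi_0$. Then $M=H+C_+(s-A_+)^{-1}B_+$ with $H\in H_\infty$, and

$$\det(s-A_+)\,\chi=\det\begin{bmatrix}s-A_+&-B_+\\ C_+&H-\Lambda\end{bmatrix}.$$

So each coefficient of $d(s)\chi$ is holomorphic with polynomial growth in the half-plane. Its boundary values are real by Lemma 3.i. By reflection and Liouville's theorem it is a polynomial. Its degree is at most $\deg d$, since $\chi$ has bounded coefficients on the axis. Finally, $Q$ and $\widehat Q$ tend to zero as $s\to+\infty$. ■

## IV. Active frequencies

Let $\sigma_i$ denote the $i$-th largest singular value. At the optimum, define

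$$\Omega_i=\{\omega\in\mathbb R:\sigma_i(T_\infty(j\omega))=\gamma\},\qquad\Delta(s)=d(s)\chi(s;0,0).$$

Then $\Omega_1$ is the active set. By Theorem 1 and Lemma 1.i, $\Delta$ is a nonzero polynomial of degree at most $4n_x$. A *band* is a compact interval, possibly reduced to a point.

*Theorem 2:* Assume (H₁), (H₂).

i. The sets $\Omega_1,\Omega_2,\dots$ consist of at most $2n_x$ bands in total, and $\Delta(j\omega)=0$ at every endpoint. In particular, $\Omega_1\cap[0,\infty)$ consists of at most $n_x$ bands. Both bounds are attained for every $n_x$.

ii. The optimal parameter satisfies

$$Q(s)=\frac1{2\pi}\int_{\Omega_1}\frac{N_{12}(\omega)}{s-j\omega}\,d\omega.\tag{10}$$

iii. $Q$ and $\widehat Q$ continue analytically across every point of the axis at which $\Delta\ne0$, including points inside the bands.

*Proof:* The roots $\lambda_i(\omega)$ of $\chi(j\omega;\cdot,0)$ are continuous by Theorem 1, and $\Sigma$ is continuous by Proposition 1.iii. So for every $\omega$ the roots are real and their positive parts are the eigenvalues of $\Sigma$. By Lemma 1.ii, the number of singular values equal to $\gamma$ is

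$$\nu(\omega)=\dim\ker\Sigma(\omega)=\#\{i:\lambda_i(\omega)\le0\}.$$

It vanishes for large $|\omega|$ and is locally constant where $\Delta(j\omega)\neq0$.

Fix a zero $j\omega_0$ of $\Delta$. By Rellich's theorem [17], a monic real-rooted polynomial depending analytically on one real parameter has roots that can be labeled analytically. None of these branches vanishes identically, since $\Delta\not\equiv0$. Among those vanishing at $\omega_0$, let $n_1$ change sign and let $n_2$ be positive on both sides. Counting an isolated point twice, the number of endpoints of the sets $\Omega_i$ at $\omega_0$ is

$$2\nu(\omega_0)-\nu(\omega_0-)-\nu(\omega_0+)=n_1+2n_2.$$

This is at most the order of vanishing of $\Delta=d\,\det b\,\prod\lambda_i$. There are thus at most $4n_x$ endpoints, hence at most $2n_x$ bands. If $\Omega_1\cap[0,\infty)$ has $l$ bands, symmetry gives $2l-1\le2n_x$, so $l\le n_x$. Sharpness is shown in Section VI-C.

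For ii., note that $N=0$ almost everywhere off $\Omega_1$, and project $N_{12}=Q-\widehat Q^*$ onto $H_2$.

For iii., let $\mathcal O$ be the open set of complex matrices $M$ such that $a,b$ are invertible, $\Phi,\Phi'$ have no eigenvalue on the axis, and the map in Lemma 3.iii is bijective. Here spectral subspaces are defined by the sign of the real part. On $\mathcal O$, the linear equations (8), with $X^*$ regarded as unknown, have a unique solution $\mathcal R(M)$. It is holomorphic in $M$. Every invertible complementary matrix lies in $\mathcal O$ and satisfies $\mathcal R(M)=X^*$.

Let $\Delta(j\omega_0)\ne0$, and let $\widetilde N(s)$ be the Poisson integral of $N$. It is bounded and positive semidefinite, and $\widehat Q(s)=Q(s)^*-\widetilde N_{21}(s)$. Since $\Pi$ is bounded and continuous and $\Pi N=0$, we have $\Pi(\omega_0)\widetilde N(s)\to0$ as $s\to j\omega_0$. Every cluster value of $M(s)$ at $j\omega_0$ is therefore complementary. It is also invertible, because its determinant is $\chi(j\omega_0;0,0)$.

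Consequently $M(s)$ stays in a compact subset of $\mathcal O$ on a small half-disc at $j\omega_0$. There $\mathcal R(M(s))$ is bounded and holomorphic, with boundary values $X^*$. By Morera's theorem, $\mathcal R(M(-\bar s))^*$ continues $X$ across the axis. By (9), $Y^*$ is also the boundary value of a bounded holomorphic function on the half-disc, so $Y$ continues as well. ■

If the H₂-optimal controller is infeasible, then $Q\neq0$, and (10) shows that some band has positive length. The bounded set $\Omega_1$ is then neither finite nor the whole axis. Hence $Q$ is irrational, in agreement with [2].

## V. Solution by quadratures

Call $M$ *nondegenerate* if $a$ and $b$ have simple eigenvalues, the curve $\chi=0$ has no singular point in $\mathbb C^2$, and $\chi(\cdot,0)$ and $\chi(0,\cdot)$ have simple nonzero roots. In this section we assume:

**(H₃)** $M(s)$ is nondegenerate at $s=\infty$ or at some $s$ with $\operatorname{Re}s>0$.

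Section VI-A shows that this is generic. At such a point $s$, choose real row vectors $\alpha,\beta$ with

$$\alpha\operatorname{adj}(a-a_i)\alpha^T\ne0,\qquad\beta\operatorname{adj}(b-b_l)\beta^T\ne0\tag{11}$$

for all eigenvalues $a_i$ of $a$ and $b_l$ of $b$. Almost every choice will do. Put $c=(\alpha,\beta)$, and include (11) in the meaning of "nondegenerate" from now on.

For nondegenerate $M$, the closure of the curve in $\mathbb P^1\times\mathbb P^1$ is smooth of bidegree $(m,p)$. It is therefore connected, of genus $(m-1)(p-1)$. Its points at infinity are $(a_i,\infty)$ and $(\infty,b_l)$, with local coordinates $1/\mu$ and $1/\lambda$. Nondegeneracy is a Zariski open condition on $a,b,\chi$, which are rational in $s$. So it holds for all but finitely many $s$.

### A. Separation of variables

Fix a nondegenerate $M$. On the affine curve, $M-\Lambda$ has corank one, since a larger corank would give a singular point. Locally we can thus write $\operatorname{adj}(M-\Lambda)=\xi\eta$, with a nonvanishing holomorphic column $\xi$ and row $\eta$. Let $\mathcal D$ be the divisor of zeros of $c\xi$ on the affine curve. Put

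$$\mathcal P=\operatorname{span}\{\lambda^i\mu^l:i<m,\ l<p\},\qquad\varpi=\frac{d\lambda}{\chi_\mu}=-\frac{d\mu}{\chi_\lambda}.$$

Write $c\operatorname{adj}(M-\Lambda)=(F,G)$, with blocks of lengths $m$ and $p$. Expanding the cofactors gives

$$F\equiv(-\mu)^p\alpha\operatorname{adj}(a-\lambda),\qquad G\equiv(-\lambda)^m\beta\operatorname{adj}(b-\mu)\pmod{\mathcal P}.\tag{12}$$

The forms $g\varpi$ with $g\in\mathcal P$ are holomorphic on the affine curve and have at most simple poles at infinity. They exhaust such forms, because $mp=(m-1)(p-1)+(m+p-1)$. The *Abel sums* of a divisor $\sum n_PP$ are the numbers $\sum n_P\int^Pg\varpi$. They are defined modulo *periods*, that is, integrals over cycles of the affine curve.

We use Abel's theorem in Rosenlicht's form [18, Ch. V]: a divisor of degree zero on the affine curve has vanishing Abel sums modulo periods if and only if it is the divisor of a rational function equal to $1$ at all points at infinity.

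*Lemma 4:*

i. $\mathcal D$ has degree $mp$, and interpolation on $\mathcal D$ by elements of $\mathcal P$, with multiplicities, is uniquely solvable. In the monomial basis, multiplication by $\lambda$ and $\mu$ on $\mathcal D$ is given by matrices $S_\lambda,S_\mu$ that are polynomial in $X,Y$ and rational in $a,b$.

ii. $\mathcal D$ is the only effective divisor of degree $mp$ on the affine curve with its Abel sums.

iii. $G$ is the only row satisfying (12) and vanishing on $\mathcal D$. If $G_{p-1}(\lambda)$ is its coefficient of $\mu^{p-1}$, then $X$ is determined by

$$\alpha\operatorname{adj}(a-\lambda)X=\det(a-\lambda)\,\beta+(-1)^pG_{p-1}(\lambda).\tag{13}$$

*Proof:* By (11), the entries of $\alpha\operatorname{adj}(a-\lambda)$ form a basis of the polynomials of degree less than $m$, and similarly for $\beta\operatorname{adj}(b-\mu)$. Both $F$ and $G$ vanish on $\mathcal D$. So on $\mathcal D$, (12) reduces $\lambda^i\mu^p$ for $i<m$, and $\lambda^m\mu^l$ for $l<p$, to elements of $\mathcal P$. Hence $\mathcal P$ maps onto the coordinate ring of $\mathcal D$, and $\deg\mathcal D\le mp$.

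By transposition, the same bound holds for the divisor $\mathcal D'$ of $\eta c^T$. The function $c\operatorname{adj}(M-\Lambda)c^T$ has zeros $\mathcal D+\mathcal D'$. By (11) and (12), it has $m$ poles of order $p$ and $p$ poles of order $m$. Thus both divisors have degree $mp$. This proves i., the matrices $S_\lambda,S_\mu$ being read off from the reductions.

A second divisor with the same Abel sums gives a function $f$ with poles bounded by $\mathcal D$ and equal to $1$ at infinity. The residues of $(f-1)g\varpi$ on $\mathcal D$ then sum to zero for every $g\in\mathcal P$. By i., $f$ has no poles. So $f=1$, which proves ii.

Uniqueness of $G$ follows from i. Equation (13) is the coefficient of $\mu^p$ in $FX+G(b-\mu)=\chi\beta$. ■

### B. Linear boundary condition

Let $\mathcal W$ be the divisor of zeros on the curve of

$$h_0=\alpha\operatorname{adj}(a-\lambda)\alpha^T\det(b-\mu)+\beta\operatorname{adj}(b-\mu)\beta^T\det(a-\lambda).$$

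It has degree $2mp$ by (11), and for our fixed $c$ it depends only on $a,b,\chi$. For each monomial $g\in\mathcal P$, define the *Abel coordinate*

$$\theta_g=\sum_{P\in\mathcal D}\int^Pg\varpi-\frac12\sum_{P\in\mathcal W}\int^Pg\varpi.$$

By Lemma 4, once the paths to $\mathcal W$ are fixed, $X$ is determined by $a,b,\chi$ and the numbers $\theta_g$.

*Proposition 2:* Let $M$ be complementary and nondegenerate. Let $\lambda_1,\dots,\lambda_k$ and $\mu_1,\dots,\mu_k$ be the negative roots of $\chi(\cdot,0)$ and $\chi(0,\cdot)$. Then, modulo half-periods,

$$2\operatorname{Re}\theta_g=\tau_g:=\sum_{i=1}^k\int_{(\lambda_i,0)}^{(0,\mu_i)}g\varpi.\tag{14}$$

*Proof:* The curve and $\mathcal W$ are invariant under complex conjugation $P\mapsto\bar P$. Consider the meromorphic row $\zeta=\eta(I+J'N/\lambda)$ and the rational function

$$h=c\operatorname{adj}(M-\Lambda)(I+J'N/\lambda)c^T=(c\xi)(\zeta c^T).$$

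By (11), (12) and $a_i\ne0$, the quotient $h/h_0$ equals $1$ at every point at infinity. We now compute the divisor of $h$.

From $\Pi N=0$ we get $(M-\Lambda)N=-J'N(\mu+JN)-\lambda JN$. Multiplication by $\eta$ on the left yields

$$\zeta(\mu+JN)=\mu\eta.\tag{15}$$

Together with (7), this gives $\zeta(M^*-\Lambda)=0$. Hence $\zeta(P)=\rho(P)\,\xi(\bar P)^*$ for a locally defined meromorphic function $\rho$. On the affine curve,

$$\operatorname{div}h=\mathcal D+\bar{\mathcal D}+\operatorname{div}\rho.$$

Since $h$ has $2mp$ poles at infinity, $\operatorname{div}\rho$ has degree zero.

At a pole of $\rho$, the definition of $\zeta$ forces $\lambda=0$, and (15) forces $\mu+JN$ to be singular. The origin is not on the curve. By Lemma 3.ii, the pole is therefore one of the points $(0,\mu_i)$ with $i\le k$. It is simple, because $\lambda$ is a local coordinate there.

At a zero of $\rho$, (15) forces $\mu=0$, and then $\lambda+J'N$ must be singular. So the zero is one of the points $(\lambda_i,0)$ with $i\le k$. It is simple by (15), because $\mu$ is a local coordinate there.

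Each of these $k$ points is indeed a zero. Take a nonzero row $\ell$ with $\ell(e_2^*e_2+\lambda_i)=0$. Then $\ell e^*$ annihilates both $M-\lambda_iJ$ and $\lambda_i+J'N$. It is thus proportional to $\eta(\lambda_i,0)$, and $\zeta(\lambda_i,0)=0$.

As $\operatorname{div}\rho$ has degree zero, all $k$ poles occur too. We obtain

$$\operatorname{div}(h/h_0)=\mathcal D+\bar{\mathcal D}-\mathcal W+\sum_{i=1}^k\big[(\lambda_i,0)-(0,\mu_i)\big],$$

and Abel's theorem gives (14). ■

The right side of (14) depends only on $\chi$. Once $\chi$ is known, it remains to recover analytic functions from their real parts on the axis.

### C. Integration

The functions $\theta_g(s)$ are multivalued, so we first remove the periods as in [15]. Let $\mathbb F$ be the field of rational functions of $s$ that are real on the axis. Put $\omega=-js$ and $\partial=d/d\omega$.

*Lemma 5:* For each monomial $g\in\mathcal P$ there is an operator $L\in\mathbb F[\partial]$ whose solution space is spanned by the periods of $g\varpi$. For any points $P_0(s),P_1(s)$ moving holomorphically on the affine curve,

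$$L\int_{P_0}^{P_1}g\varpi=\mathcal B(P_1)-\mathcal B(P_0).\tag{16}$$

Here $\mathcal B(P)$ is a fixed $\mathbb F$-linear combination of terms $\phi(P)$, $\phi(P)\partial\lambda(P)$, $\phi(P)\partial\mu(P)$ with $\phi\in\mathbb F[\lambda,\mu]$, and of their derivatives. Both $L$ and $\mathcal B$ are computed from $\chi$ by linear algebra. Their orders and degrees are bounded in terms of $n_x,m,p$.

*Proof:* By smoothness there is an identity $\psi_0\chi+\psi_1\chi_\lambda+\psi_2\chi_\mu=1$ in $\mathbb F[\lambda,\mu]$. On the surface $\chi=0$ in $(\omega,\lambda,\mu)$-space, put

$$\vartheta_\phi=\phi\,(\psi_2\,d\lambda-\psi_1\,d\mu).$$

This form restricts to $\phi\varpi$ on each curve. The vector fields

$$v_1=\partial_\omega-\chi_\omega(\psi_1\partial_\lambda+\psi_2\partial_\mu),\qquad v_2=\chi_\mu\partial_\lambda-\chi_\lambda\partial_\mu$$

are tangent to the surface and dual to $d\omega,\vartheta_1$. So $d\vartheta_\phi=d\omega\wedge\vartheta_{\nabla\phi}$, where $\nabla\phi=d\vartheta_\phi(v_1,v_2)\in\mathbb F[\lambda,\mu]$. Stokes' formula gives

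$$\partial\int_{P_0}^{P_1}\phi\varpi=\int_{P_0}^{P_1}(\nabla\phi)\varpi+\Big[\phi\,(\psi_2\,\partial\lambda-\psi_1\,\partial\mu)\Big]_{P_0}^{P_1}.\tag{17}$$

Regular forms modulo exact forms on the affine curve over $\mathbb F$ make up a space of dimension $2(m-1)(p-1)+m+p-1$. Hence there is a relation

$$\sum_{i=0}^{n}\ell_i\,(\nabla^ig)\,\varpi=d\Psi,\qquad\ell_i\in\mathbb F,\quad\ell_n=1,\quad\Psi\in\mathbb F[\lambda,\mu],\tag{18}$$

with $n$ at most this dimension. Take $n$ minimal and $L=\sum\ell_i\partial^i$. Iterating (17) gives (16), and shows that $L$ annihilates the periods.

The degrees of the $\psi_i$ in $(\lambda,\mu)$ can be bounded in terms of $m,p$ by the effective Nullstellensatz [19]. The pole orders of $\Psi$ at infinity are then bounded, so $\Psi$ is represented by a polynomial of bounded degree. Thus the $\psi_i$ and the relation (18) solve linear systems of bounded size over $\mathbb F$. Cramer's rule and Theorem 1 bound their degrees in $s$.

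By minimality, the forms $(\nabla^ig)\varpi$ with $i<n$ are independent modulo exact forms over $\mathbb F$. This is a rank condition on one of these linear systems, so it also holds at generic $s$. A form with zero periods is exact. By (17), the Wronskian matrix of the periods of $g\varpi$ therefore has rank $n$, and the periods span the solutions of $L$. ■

*Theorem 3:* Assume (H₁)–(H₃). For each of the $mp$ monomials $g\in\mathcal P$ there are a polynomial $\pi_g$ and a nonzero polynomial multiple $L_g$ of the operator in Lemma 5 such that, for $\operatorname{Re}s>0$,

$$L_g\theta_g(s)=\pi_g(s)+\frac1{2\pi}\int_{\Omega_1}\frac{(L_g\tau_g)(\omega)}{s-j\omega}\,d\omega.\tag{19}$$

The density $L_g\tau_g$ is bounded and piecewise algebraic. The order of $L_g$, the degrees of its coefficients and the degree of $\pi_g$ are bounded in terms of $n_x,m,p$ alone.

Consequently, the solution of (2) is obtained from boundedly many constants as follows.

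1. From $\chi$, form the bands $\Omega_1$ and the integrals $\tau_g$ in (14).
2. Solve (19) by variation of constants, using the periods as a fundamental system.
3. Recover $\mathcal D$ from its Abel sums by Jacobi inversion.
4. Solve the linear interpolation problem for $G$, read $X$ from (13), and put $Q=X-r$.

*Proof:* Off a discrete set of values of $s$, the points of $\mathcal D$ and $\mathcal W$ are locally holomorphic in $s$. By Lemma 5,

$$f:=L\theta_g=\sum_{P\in\mathcal D}\mathcal B(P)-\frac12\sum_{P\in\mathcal W}\mathcal B(P).$$

The second sum is algebraic and single-valued in $s$, hence rational. For the first sum we use

$$\sum_{\mathcal D}\phi(P)=\operatorname{Tr}\phi(S_\lambda,S_\mu),\qquad\sum_{\mathcal D}\phi(P)\,\partial\lambda(P)=\operatorname{Tr}\big[\phi(S_\lambda,S_\mu)\,\partial S_\lambda\big],$$

and the analogous formula for $\mu$. To verify these, triangularize the commuting matrices $S_\lambda,S_\mu$ holomorphically near a generic point. The change of basis alters $\partial S_\lambda$ by a commutator with $S_\lambda$, which contributes nothing to the trace.

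By Lemma 4.i, $f$ is therefore a *polynomial* in the entries of $Q$, $\widehat Q$ and their derivatives, with coefficients rational in $s$. Multiply $L$ by a polynomial in $\mathbb F$ that clears all denominators. Since $Q,\widehat Q\in H_\infty$, Cauchy's estimates show that $f$ is then holomorphic in the half-plane and satisfies the growth bound of Lemma 2. By Theorem 2.iii it continues across the axis except at the zeros of $\Delta$.

Remove from the axis these zeros, the degenerate points and the poles of the coefficients in Lemma 5. On each remaining interval $M$ is analytic. It is complementary at every point there, by continuity and the boundedness of $N$. So (14) holds. Locally, $2\operatorname{Re}\theta_g-\tau_g$ is an analytic function that agrees at each point with one of countably many analytic half-periods. It therefore coincides with one of them identically. Since $L$ has real coefficients on the axis and annihilates periods,

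$$2\operatorname{Re}f=L\tau_g=\sum_{i=1}^{k}\big[\mathcal B(0,\mu_i)-\mathcal B(\lambda_i,0)\big].$$

The right side is algebraic on each interval and vanishes off $\Omega_1$. A further polynomial factor in $L$ makes it bounded.

Let $\mathcal C$ be the Cauchy integral of $L\tau_g$, as in (19). It continues across each interval, with $2\operatorname{Re}\mathcal C=L\tau_g$ there, and $|\mathcal C(s)|=O(1/\operatorname{Re}s)$. Lemma 2, applied to $j(f-\mathcal C)$, shows that $f-\mathcal C$ is rational.

Multiply $L$ once more by a polynomial in $\mathbb F$ that removes the finite poles of $f-\mathcal C$. Moving this factor under the Cauchy integral changes the result only by a polynomial. This proves (19).

By Lemma 5, all rational and algebraic functions used above have degrees bounded in terms of $n_x,m,p$. The same then holds for the number of removed points, the exponent in Lemma 2, the three polynomial factors and $\pi_g$. Steps 2–4 are justified by Lemmas 4 and 5. ■

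## VI. Genericity, constants and an example

### A. Hypothesis (H₃)

The matrix $M(\infty)=\Pi_0(\infty)$ is known before the problem is solved. It is formed as in Lemma 1 from

$$T(\infty)=D_\infty,\quad U(\infty)=D_{\infty u}(D_{2u}^TD_{2u})^{-1/2},\quad V(\infty)=(D_{y2}D_{y2}^T)^{-1/2}D_{y\infty}.$$

*Proposition 3:* Fix the dimensions, $\gamma$, $D_{2u}$ and $D_{y2}$. There is a proper algebraic set of triples $(D_\infty,D_{\infty u},D_{y\infty})$ outside which every plant satisfying (H₁), (H₂) also satisfies (H₃).

*Proof:* The matrix $\Pi_0(\infty)$ is rational in the triple, and its values cover an open set of real symmetric matrices. To see this, take $U(\infty)=\left[\begin{smallmatrix}U_1\\0\end{smallmatrix}\right]$, $V(\infty)=[V_1\ \ 0]$ and $D_\infty=\operatorname{diag}(D_1,0)$, with $U_1,V_1$ invertible. Then

$$a=\gamma(U_1^TU_1)^{-1},\qquad b=\gamma(V_1V_1^T)^{-1},\qquad r=U_1^{-1}D_1V_1^{-1}.$$

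It thus suffices to show that a generic complex symmetric $M$ is nondegenerate. The conditions on eigenvalues and roots are Zariski open, and hold for suitable diagonal matrices.

At a singular point of the curve, $M-\Lambda$ either has corank at least two, or has a kernel vector $\xi$ with $\xi^TJ\xi=\xi^TJ'\xi=0$. Symmetric matrices of the first kind have codimension three. For the second kind, $\xi$ ranges over a projective variety of dimension at most $m+p-3$ and imposes $m+p$ independent linear conditions. So the codimension is again at least three. As $\Lambda$ has only two parameters, the matrices $M$ with a singular curve lie in a proper algebraic set. ■

The test at $\infty$ is only sufficient. It fails when $D_\infty=0$, yet (H₃) holds in the example below. Hypothesis (H₃) itself fails, for instance, for decoupled loops or when $a(s)$ has a multiple eigenvalue for all $s$. Theorems 1 and 2 still cover those cases, but Theorem 3 does not.

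### B. The constants

The constants in Theorem 3 are the coefficients of $d(s)\chi$, $L_g$ and $\pi_g$, and the constants of integration. We do not claim an algorithm for computing them.

Those in $\chi$ have a direct interpretation. By (10), $Q$ is holomorphic at $\infty$, and by (3), $\widehat Q=Q^\sim$ near $\infty$. Expanding (6) there and using Theorem 1 shows that *the plant, $\gamma$ and the first $4n_x$ Markov parameters of $Q$ determine the spectral curve*. They therefore determine all bands and multiplicities. This does not require (H₃).

### C. An academic example

Consider

$$\dot x=-x+\sqrt3\,w_{2,1}+u,\qquad y=x+w_{2,2}+w_\infty,\qquad z_2=(\sqrt3\,x,\,u),\qquad z_\infty=u.$$

Hypothesis (H₁) holds, and the zero controller gives (H₂) for every $\gamma>0$. The H₂-optimal controller is $-1/(s+3)$, and

$$T=-\frac{s+1}{(s+2)^2},\quad U=V=\frac{s+1}{s+2},\quad r=-\frac1{s+1},\quad a=b=\gamma\,\frac{4-s^2}{1-s^2}.$$

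Here $\chi=(a-\lambda)(b-\mu)-XY$, so $XY$ is rational by Theorem 1. It vanishes at $\infty$, and its only possible pole in the right half-plane is a simple one at $s=1$. On the axis it equals $|X|^2+aN_{11}\ge0$. Hence

$$XY=\frac{\kappa^2}{1-s^2},\qquad\kappa^2=-2X(1),$$

where the second equality compares residues at $s=1$.

We have $\kappa>0$. Otherwise $X=0$ and $N=0$, so (10) would give $Q=0$ and $r=0$. In particular (H₃) holds. Since $X$ divides $\kappa^2/(1+s)^2$ in $H_\infty$, it is outer. Complementarity gives $|X|^2=\min(XY,ab)$, which is the scalar form of (14). Therefore

$$Q(s)=\frac1{s+1}-\exp\left\{\frac1\pi\int_{\mathbb R}\frac{s}{s^2+\omega^2}\log\min\Big(\frac{\kappa}{\sqrt{1+\omega^2}},\ \gamma\,\frac{4+\omega^2}{1+\omega^2}\Big)d\omega\right\},$$

$$\Omega_1=\Big\{\omega:\ \kappa\,\frac{\sqrt{1+\omega^2}}{4+\omega^2}\ge\gamma\Big\}.$$

Evaluation at $s=1$ gives $\kappa^2/2=|X(1)|\le\kappa/2$, so $\kappa\le1$.

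Choose $1/4<\gamma<1/\sqrt{12}=\|T\|_\infty$. Then $Q\ne0$, so $\Omega_1$ is nonempty. Also $0\notin\Omega_1$, because $\kappa/4<\gamma$. There is thus exactly one band in $[0,\infty)$, and it avoids the origin.

Now place $n$ copies of this plant in parallel, replacing $s$ by $s/t_i$ in the $i$-th copy. Program (2) is invariant under conjugation of $Q$ by diagonal sign matrices, so its unique solution is diagonal. Its entries are the rescaled scalar solutions. For rapidly increasing $t_i>0$ their bands are disjoint. This plant has $n_x=n$ states, $n$ bands in $[0,\infty)$ and $2n$ bands on the whole line. This completes the proof of Theorem 2.i.

## VII. Conclusion

For regular plants and strictly feasible levels, the mixed H₂/H∞ optimum has a rational spectral curve, even when the controller has infinite order. The curve determines the active frequencies and limits them to $n_x$ bands. For generic feedthrough matrices it also gives the optimum by quadratures and Jacobi inversion, up to finitely many constants. Determining these constants directly, and extending the formula to singular spectral curves, remain open.
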